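# Mixing and Time Variation Can Remove the Cost of Unknown Margins in High-Dimensional Clayton, Frank and Gumbel Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** A time-varying mixture of Clayton, Frank and Gumbel copulas can be fitted to any number $N$ of series. We ask how much a large $N$ helps when the margins are unknown. We assume $T$ independent observations, $N$ at least a positive power of $T$, active weights bounded away from zero, and $\beta$-Hölder dependence parameters in compact sets that exclude independence. With known margins, the pointwise minimax rate for a dependence parameter is $(NT)^{-\beta/(2\beta+1)}+T^{-\beta}$. For a single family, unknown margins add a term $T^{-1/2}$, however large $N$ is. For a mixture they add nothing, except for the Clayton parameter of a Clayton–Gumbel mixture. Time variation of a fixed size also removes the extra term for a single Frank copula, but not for a single Clayton or Gumbel copula. Where the term is absent, $\beta>2$ and the weights are Lipschitz, a rank estimator with a suitable bandwidth has an asymptotic variance no larger than the local likelihood variance for known margins and known component labels.

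*Key words and phrases:* Frailty; High Dimension; Minimax Rate; Mixture Copula; Ranks; Time-Varying Dependence.

## 1. Introduction

Mixture copulas are a standard tool for describing co-movements of financial returns, because each component brings its own tail behavior. Hu (2006) and Cai and Wang (2014) study mixtures with constant parameters, and Liu (2026) proves their identifiability for the usual families. Hafner and Reznikova (2010) let the parameter of a single copula change smoothly. Yang, Cai, Hafner and Liu (2022) combine these features, with Clayton, Frank and Gumbel components as their working model. Their formulation allows $N$ series with unknown margins. Their theory keeps $N$ fixed, and they leave higher dimensional studies for future work.

For fixed $N$, unknown margins do not change the rate for a constant copula parameter (Genest, Ghoudi and Rivest, 1995; Chen and Fan, 2006). They usually raise the variance, and Segers, van den Akker and Werker (2014) characterize the Gaussian copula models in which they do not. For a time-varying parameter the margins matter even less. As Yang et al. (2022, Remark 2) note, their error $T^{-1/2}$ is dominated by the smoothing error.

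This argument breaks down when $N$ grows. Hofert, Mächler and McNeil (2012) find by simulation that, with known margins, the mean squared error for a constant Archimedean parameter is proportional to $1/(NT)$. For a twice differentiable parameter path one would then hope for the rate $(NT)^{-2/5}$, which is below $T^{-1/2}$ once $N\gg T^{1/4}$. But every new series brings a new unknown margin, and the errors of the empirical margins share a common part that does not average out. Can the gain from a large cross-section survive unknown margins?

We show that the answer depends on which copulas are mixed, and we determine it for every subset of the three families. Under the conditions of Section 2.1, a single family is limited to the rate $T^{-1/2}$. A mixture has more parameters, yet its dependence parameters can be estimated at the rate available with known margins. The only exception is the Clayton parameter in a Clayton–Gumbel mixture. Likewise, when $N\gg T^{1/4}$, a smooth Frank parameter that moves by a fixed amount can be estimated at a faster rate than one known to be constant. To our knowledge, these are the first rates faster than $T^{-1/2}$ for these models with unknown margins.

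The reason is as follows. Given a latent frailty, each cross-section is a random sample from a parametric law, seen through unknown increasing transformations. A parameter is limited to $T^{-1/2}$ when one transformation can offset a change in it at all dates, for then it is revealed only by the distribution of the $T$ frailties. The offsetting transformations of different families are incompatible, apart from the powers $u\mapsto u^c$, which Clayton and Gumbel share.

Our estimator uses this incompatibility through the orderings of small blocks of dates. It builds on the frailty construction of Marshall and Olkin (1988) and on the split-sample jackknife (Quenouille, 1949; Dhaene and Jochmans, 2015). For a single constant copula, the offsetting transformation reflects the familiar rank invariance of proportional hazards models (Kalbfleisch and Prentice, 1973). Estimating parameters from the relative ordering of two samples is also the idea of semiparametric ROC analysis (Hsieh and Turnbull, 1996).

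Section 2 presents the model, the estimator and the theorems. Section 3 gives examples and Section 4 concludes. All proofs are in the Supplementary Materials at the end.

## 2. Time-Varying Mixture Copulas with Many Series

### 2.1 Model setup

We observe independent vectors $\mathbf X_i=(X_{1i},\dots,X_{Ni})$, $i=1,\dots,T$. The margins $F_1,\dots,F_N$ are continuous, constant over time and otherwise arbitrary. With $t_i=i/T$, the copula of $\mathbf X_i$ is
$$
\sum_{k\in S}\lambda_k(t_i)\,C_k(\mathbf u;\theta_k(t_i)),\qquad C_k(\mathbf u;\theta)=\phi_k^{-1}\Big(\sum_{s=1}^N\phi_k(u_s;\theta);\theta\Big).\tag{2.1}
$$
Here $S\subset\{\mathsf C,\mathsf F,\mathsf G\}$ is the set of active families, and
$$
\phi_{\mathsf C}=u^{-\theta}-1\ \ (\theta>0),\qquad \phi_{\mathsf F}=-\log\frac{1-e^{-\theta u}}{1-e^{-\theta}}\ \ (\theta>0),\qquad \phi_{\mathsf G}=(-\log u)^\theta\ \ (\theta>1).
$$
This is the model of Yang et al. (2022) with constant conditional means and variances, which are absorbed into the margins. We impose the following conditions.

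**(A1)** $\lambda_k(t)\ge\underline\lambda$ for all $k\in S$ and $t\in[0,1]$, where $0<\underline\lambda<1/3$.

**(A2)** Each $\theta_k(\cdot)$ takes values in a nondegenerate compact interval $\Theta_k$ inside the range above. With $\ell=\lceil\beta\rceil-1$, it satisfies $|\theta_k^{(\ell)}(t)-\theta_k^{(\ell)}(t')|\le L|t-t'|^{\beta-\ell}$. We write $\beta=\infty$ and $\ell=0$ when the paths are constant.

**(A3)** $T\to\infty$ and $N\ge T^\gamma$ for some $\gamma>0$.

Let $\mathcal P_S$ be the resulting class of models. For $\beta<\infty$ and $0<\kappa<\min(L,|\Theta_k|)$, let $\mathcal P_k^\kappa$ be the subclass of $\mathcal P_{\{k\}}$ with $\max_t\theta_k(t)-\min_t\theta_k(t)\ge\kappa$.

The function $\phi_k^{-1}$ is the Laplace transform of a frailty law $Q_{k,\theta}$. This law is gamma with shape $1/\theta$ for Clayton and positive stable with index $1/\theta$ for Gumbel. For Frank it gives mass $(1-e^{-\theta})^v/(v\theta)$ to $v=1,2,\dots$. Following Marshall and Olkin (1988), draw a label $k_i$ with probabilities $\lambda_k(t_i)$, a frailty $V_i\sim Q_{k_i,\theta_{k_i}(t_i)}$, and independent standard exponentials $\mathcal E_{si}$. Then
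$$
X_{si}=F_s^{-1}(U_{si}),\qquad \phi_{k_i}(U_{si};\theta_{k_i}(t_i))=\mathcal E_{si}/V_i.\tag{2.2}
$$
We call $z_i=(k_i,V_i,\theta_{k_i}(t_i))$ the *state* of date $i$. Given the states, the $U_{si}$ are independent with distribution functions $H_{z_i}$, where
$$
H_z(u)=\exp\{-v\phi_k(u;\theta)\},\qquad f_z=H_z',\qquad z=(k,v,\theta).
$$

Clayton and Gumbel states have local coordinates $(\log v,\theta)$. A Frank state has the single coordinate $\theta$, since $v$ is an integer. The distance $d$ is Euclidean in these coordinates. It is infinite between different families and between Frank states with different $v$. Let $\mathcal Z$ be the set of states with $\theta\in\Theta_k$.

Let $I(z)$ be the efficient Fisher information for $\theta$ in one draw from $H_z$, with $\log v$ as a nuisance parameter for Clayton and Gumbel. Put $I_k(\theta)=E\,I(k,V,\theta)$ with $V\sim Q_{k,\theta}$. We show in Section S1 that
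$$
I_{\mathsf C}(\theta)=E\operatorname{Var}(\log U\mid V),\qquad I_{\mathsf F}(\theta)=\int_0^1\Big(\frac1\theta-\frac{u}{1-e^{-\theta u}}\Big)^2du,\qquad I_{\mathsf G}(\theta)=\frac{\pi^2}{6\theta^2}.\tag{2.3}
$$

### 2.2 A rank estimator

Take independent variables with states $\mathbf z=(z_0,\dots,z_{2m})$. Let $Y$ be the indicator vector of their ordering, and let $p(\mathbf z)=EY$. Given the states of a block of dates, each series supplies an independent copy of $Y$, whatever its margin.

We say that a pair of states $(a,b)$ *anchors* a state $z$ in either of two cases:

(i) $a$ is a Frank state, and $b$ is a Clayton state, a Gumbel state, or a Frank state with a different $\theta$;

(ii) $z$ and $a$ are Gumbel states, and $b$ is a Clayton state.

**Proposition 1.** *Let $(a,b)$ anchor $z$, and let $\eta>0$. There are an integer $m$, a radius $\delta_0>0$ and a compactly supported $C^\infty$ function $\Psi$ with the following property. Let $\mathbf z^*=(z,a,\dots,a,b,\dots,b)$ contain $m$ copies each of $a$ and $b$. If every entry of $\mathbf z$ is within $\delta_0$ of the corresponding entry of $\mathbf z^*$, and $\theta_0$ is the dependence parameter of $z_0$, then*
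$$
\Psi(p(\mathbf z))=\theta_0,\qquad \big|I(z_0)\operatorname{Var}\{\nabla\Psi(p(\mathbf z))^\top Y\}-1\big|\le\eta.
$$

Fix $\eta\in(0,1/4)$ and an integer $r\ge1+1/\gamma$. Let $n$ be the largest multiple of $r!$ not exceeding $(1-\eta)N$. Reserve $n$ series for estimation, and use the other $N-n$ for screening. Let $\hat u_{si}$ be the rank of $X_{si}$ within series $s$, divided by $T$.

To estimate $\theta_k(\tau)$, choose a continuous function $\chi:\mathcal Z\to[0,1]$ with compact support in family $k$, such that $\omega=\chi I$ satisfies
$$
\bar\omega(\theta):=E\,\omega(k,V,\theta)\ge(1-\eta)I_k(\theta),\qquad\theta\in\Theta_k.\tag{2.4}
$$
With a bandwidth $h$, the procedure has three steps.

**Step 1:** Let $\hat H_i$ be the empirical distribution function of the $\hat u_{si}$ over the screening series. Let $\tilde z_i$ minimize $\|\hat H_i-H_z\|_{L^1(0,1)}$ over $\mathcal Z$, up to $1/T$. The selected set $\hat S$ consists of the families of those $\tilde z_i$ that have $|\log v|\le1$.

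**Step 2:** Call $i$ a *target date* if $|t_i-\tau|\le h$ and $\omega(\tilde z_i)>0$. Give each target date its own reference dates outside this window, with estimated states close to an anchoring pair. Section S3 specifies the allocation and the choice of $\Psi$. For $l=1,\dots,r$, split the estimation series into $l$ equal groups, and let $\bar Y_{ilj}$ be the average of the block's ordering vectors in group $j$. Set
$$
\hat\theta_i=\sum_{l=1}^r(-1)^{l-1}\binom rl\frac1l\sum_{j=1}^l\Psi(\bar Y_{ilj}).\tag{2.5}
$$

**Step 3:** Regress the $\hat\theta_i$ on a polynomial in $x_i=(t_i-\tau)/h$ with weights $K(x_i)\omega(\tilde z_i)$, where $K$ is the Epanechnikov kernel. The intercept is $\hat\theta_k(\tau)$.

If a step cannot be carried out, the estimator returns a fixed value. In classes without anchoring pairs, Step 2 uses powers of $\hat u_{si}$ in place of orderings, as described in Section S3.

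### 2.3 Asymptotic properties

Fix a nondegenerate compact interval $\mathcal T\subset(0,1)$. We call $\rho$ the minimax rate for $\theta_k$ over a class $\mathcal P$ if
$$
R_T(A)=\inf_{\hat\theta}\ \sup_{\tau\in\mathcal T}\ \sup_{P\in\mathcal P}P\{|\hat\theta(\tau)-\theta_k(\tau)|>A\rho\}
$$
satisfies $\lim_{A\to\infty}\limsup_TR_T(A)=0$, and $\liminf_TR_T(A)>0$ for some $A>0$. Define
$$
\rho_T=(NT)^{-\beta/(2\beta+1)}+T^{-\beta}\quad(\beta<\infty),\qquad\rho_T=(NT)^{-1/2}\quad(\beta=\infty).
$$

**Theorem 1.** *Assume model (2.1) and Conditions A1–A3. With known margins, the minimax rate is $\rho_T$ for every entry of Table 1. With unknown margins, the minimax rates are those in Table 1, and they are attained by rank estimators.*

Table 1: Minimax rates with unknown margins

| Class | $\theta_{\mathsf C}$ | $\theta_{\mathsf F}$ | $\theta_{\mathsf G}$ |
|---|---|---|---|
| Clayton + Frank + Gumbel | $\rho_T$ | $\rho_T$ | $\rho_T$ |
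| Clayton + Frank | $\rho_T$ | $\rho_T$ | |
| Frank + Gumbel | | $\rho_T$ | $\rho_T$ |
| Clayton + Gumbel | $\rho_T+T^{-1/2}$ | | $\rho_T$ |
| One family, $\mathcal P_{\{k\}}$ | $\rho_T+T^{-1/2}$ | $\rho_T+T^{-1/2}$ | $\rho_T+T^{-1/2}$ |
| One family with a moving parameter, $\mathcal P_k^\kappa$ | $\rho_T+T^{-1/2}$ | $\rho_T$ | $\rho_T+T^{-1/2}$ |

We call an entry *fast* if it is $\rho_T$, and *slow* otherwise.

**Remark 1.** The lower bounds use margins that are common to all series and have finite variance. Knowing that the margins are equal therefore does not help. The bounds also hold under any specification of the conditional means and variances that includes unknown constants.

The next theorem treats the constant in the fast cases. Let $\nu_0=\int K^2$ and $\mu_2=\int x^2K(x)dx$. Let $\mathcal I_{k,N}(\theta)$ be the Fisher information of the $N$-dimensional copula $C_k(\cdot;\theta)$.

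**Theorem 2.** *(Oracle Property). Assume model (2.1) and Conditions A1–A3.*

*(a) Selection: $P(\hat S=S)\to1$ uniformly over each $\mathcal P_S$.*

*(b) Asymptotic normality: Consider a fast entry of Table 1 with $2<\beta<\infty$ and $L$-Lipschitz weights. Fix $\tau\in\mathcal T$, and let $Th\to\infty$ and $NTh^5=O(1)$. With a linear fit in Step 3 and $\eta\to0$ slowly enough,*
$$
\sqrt{\frac{NTh\,\lambda_k(\tau)I_k(\theta_k(\tau))}{\nu_0}}\Big\{\hat\theta_k(\tau)-\theta_k(\tau)-\frac{h^2}2\mu_2\theta_k''(\tau)\Big\}\to\mathcal N(0,1)
$$
*in distribution, uniformly over these models.*

*(c) Information: $\limsup_{N\to\infty}\mathcal I_{k,N}(\theta)/N\le I_k(\theta)$ for $\theta\in\Theta_k$.*

With known margins and known labels $k_i$, the usual local likelihood variance is $\nu_0/\{Th\lambda_k(\tau)\mathcal I_{k,N}(\theta_k(\tau))\}$. By part (c), the variance in part (b) is asymptotically no larger.

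In several slow cases, only the overall level of the path is affected.

**Theorem 3.** *Assume model (2.1) and Conditions A1–A3 with $\beta<\infty$, and fix $\tau\ne\tau'$ in $\mathcal T$. The ratio $\theta_k(\tau)/\theta_k(\tau')$ can be estimated from ranks at the rate $\rho_T$ for $k=\mathsf C$ over $\mathcal P_{\{\mathsf C,\mathsf G\}}$ and $\mathcal P^\kappa_{\mathsf C}$, and for $k=\mathsf G$ over $\mathcal P_{\{\mathsf G\}}$.*

**Remark 2.** The weights admit no similar gain. For given dependence parameters and margins, the data are a randomization of the $T$ labels. Lower bounds for multinomial regression with $T$ observations thus apply for every $N$.

### 2.4 Practical issues

**A. Computation.** The estimator serves to establish what is attainable. Its block sizes and neighborhoods come from compactness arguments, and we make no claim about its performance in finite samples.

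**B. Filtering.** The upper bounds apply to innovations that are observed up to unknown increasing transformations. They do not account for the error in estimated AR-GARCH coefficients.

## 3. Examples

Consider $N$-dimensional versions of the three mixtures simulated by Yang et al. (2022), under Conditions A1–A3.

**Case I: constant parameters.** In the Gumbel–Frank and Clayton–Frank mixtures, both dependence parameters have the minimax rate $(NT)^{-1/2}$. In the Gumbel–Clayton mixture, the Gumbel parameter has this rate and the Clayton parameter has the rate $T^{-1/2}$. Thus replacing a fixed fraction of Clayton observations by unlabeled Frank observations with an unknown parameter improves the rate for the Clayton parameter by a factor $\sqrt N$.

**Case II: moving parameters.** Let $\beta=2$ and $N=T$. The fast rate is $T^{-4/5}$ and the slow rate is $T^{-1/2}$, compared with the usual $T^{-2/5}$ for two series. The Clayton–Frank mixture, which Yang et al. (2022) select for all four pairs of stock markets, is fast in both parameters.

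## 4. Conclusion

We have determined when unknown margins limit the gain from many series in mixtures of Clayton, Frank and Gumbel copulas. The limit arises when one marginal transformation can offset a parameter change at every date. Mixing families, or moving a Frank parameter, can rule out such transformations. Extensions to estimated filters and to non-exchangeable components remain open.

## Supplementary Materials

Constants $c,C$ and all stochastic orders are uniform over the class and over $\tau\in\mathcal T$. They may depend on $\eta$.

### S1. Preliminaries

**Smoothness.** The map $z\mapsto f_z$ is $C^\infty$ into $L^1(0,1)$. For Frank, $f_z(u)$ is jointly smooth in $\theta$ and $u\in[0,1]$. For Clayton and Gumbel, $x=-\log U$ has survival function $\exp\{-v(e^{\theta x}-1)\}$ or $\exp(-vx^\theta)$. Each parameter derivative of its density is bounded by $Ce^{-x}$, locally uniformly in $z$. Ordering probabilities are bounded multilinear forms in the densities, so $p$ is $C^\infty$.

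**Information.** Put $\psi_k=\partial_\theta\log|\partial_u\phi_k|$, so that
$$
\psi_{\mathsf C}=\frac1\theta-\log u,\qquad\psi_{\mathsf F}=\frac1\theta-\frac u{1-e^{-\theta u}},\qquad\psi_{\mathsf G}=\frac1\theta+\log(-\log u).
$$
In terms of the standard exponential $\mathcal E=v\phi_k(U;\theta)$, the scores of $f_z$ have the form $g(\mathcal E)-\int_0^{\mathcal E}g$. Here $g=1$ for $\log v$, and $g(\mathcal E)=\psi_k(U)$ for $\theta$. We use the identity $E\{g(\mathcal E)-\int_0^{\mathcal E}g\}^2=Eg(\mathcal E)^2$, valid for square integrable $g(\mathcal E)$ (Efron and Johnstone, 1990). It shows that the information matrix $J_z$ is the Gram matrix in $L^2(H_z)$ of $(1,\psi_k)$, or of $\psi_{\mathsf F}$ alone for Frank.

Hence $J_z$ is nonsingular, and $I(z)$ is continuous and positive. It equals $\operatorname{Var}_z\psi_k(U)$ for Clayton and Gumbel, and $E_z\psi_{\mathsf F}(U)^2$ for Frank. Since $U$ is unconditionally uniform and $\operatorname{Var}(\log\mathcal E)=\pi^2/6$, we obtain (2.3).

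Also $E\,I(k,V,\theta)^2\le\int_0^1\psi_k^4\le C$. The laws $Q_{k,\theta}$ are weakly continuous in $\theta$, hence tight on $(0,\infty)$ over $\Theta_k$. It follows that $I_k$ is bounded above and away from zero, that a cutoff satisfying (2.4) exists, and that $\bar\omega$ is continuous. Since $1$ lies in the support of each frailty law,
$$
\inf_{\theta\in\Theta_k}Q_{k,\theta}(|\log V|<\delta)>0\quad\text{for every }\delta>0.\tag{S.1}
$$

**Lemma 1.** *Let $\mathcal K\subset\mathcal Z$ be compact and $\delta>0$. With probability tending to one, $d(\tilde z_i,z_i)\le\delta$ for all $i$ such that $z_i\in\mathcal K$ or $\tilde z_i\in\mathcal K$.*

**Proof.** For fixed $s$, the $U_{si}$ are unconditionally independent uniforms. The Dvoretzky–Kiefer–Wolfowitz inequality gives
$$
E\max_i|\hat u_{si}-U_{si}|\le CT^{-1/2}.\tag{S.2}
$$
The $L^1$ distance between two empirical distribution functions is at most the average distance between their paired points. We apply the same inequality across the screening series, given the states, and take a union bound over dates. This yields
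$$
\max_i\|\hat H_i-H_{z_i}\|_1=O_p\big(T^{-1/2}+\sqrt{\log T/N}\big).
$$
Thus $\max_i\|H_{\tilde z_i}-H_{z_i}\|_1=o_p(1)$.

It remains to bound $\|H_z-H_{z'}\|_1$ away from zero for $z\in\mathcal K$, $z'\in\mathcal Z$ and $d(z,z')\ge\delta$. If the frailty of $z'$ tends to $0$ or $\infty$, then $H_{z'}$ tends to $1$ or $0$ on $(0,1)$. By compactness, it therefore suffices that $z\mapsto H_z$ be injective. As $x\to\infty$, the function $-\log H_z(e^{-x})$ has the respective forms
$$
v(e^{\theta x}-1),\qquad vx+v\log\{(1-e^{-\theta})/\theta\}+o(1),\qquad vx^\theta
$$
for Clayton, Frank and Gumbel. These determine the family, $v$ and $\theta$. ∎

### S2. Proof of Proposition 1

For a direction $\alpha$ in the coordinates of $z$, write
$$
\dot f_{z,\alpha}=\alpha^\top\nabla_zf_z,\qquad\xi_{z,\alpha}=\alpha^\top\nabla_zH_z/f_z.
$$
Up to sign, $\xi_{z,\alpha}$ is the infinitesimal transformation of $u$ that reproduces the parameter change $\alpha$. Let $\mathcal V_z$ be the space of these functions. Direct differentiation gives:

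| Family | $\theta\,\xi$ in direction $\log v$ | $\theta\,\xi$ in direction $\theta$ |
|---|---|---|
| Clayton | $u^{1+\theta}-u$ | $u\log u$ |
| Gumbel | $u\log u$ | $u\log u\,\log(-\log u)$ |
| Frank | | $u-(e^{\theta u}-1)/(e^\theta-1)$ |

The maps $\alpha\mapsto\xi_{z,\alpha}$ and $\alpha\mapsto\dot f_{z,\alpha}$ are injective.

**Lemma 2.** *In anchoring case (i), $\mathcal V_a\cap\mathcal V_b=\{0\}$. If $b$ is a Clayton state, and $a$ is a Gumbel state or a Clayton state with a different $\theta$, then $\mathcal V_a\cap\mathcal V_b$ is spanned by $u\log u$.*

**Proof.** Divide a linear relation among the tabulated functions by $u$ and let $u\downarrow0$. The coefficient of $u\log u\log(-\log u)$ must vanish, and then so must the total coefficient of $u\log u$. At most two functions remain. Their second derivatives are nonzero multiples of $u^{\theta-1}$ or $e^{\theta u}$, and are not proportional in any of the stated cases. ∎

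We repeatedly use the following fact.

**(M)** If $g\in L^1(0,1)$ and $\int H_a^jg\,du=0$ for all $j\ge0$, then $g=0$. For $g$ in a fixed finite-dimensional space, finitely many $j$ suffice.

This follows from the Weierstrass theorem, since $H_a$ is a homeomorphism of $[0,1]$.

**Lemma 3.** *Fix states $a,b$. For all large $q$, consider the ordering law of $2q$ variables at $(a,\dots,a,b,\dots,b)$, with $q$ copies of each. Every direction in the kernel of its derivative has the form $(\alpha,\dots,\alpha,\alpha',\dots,\alpha')$ with $\xi_{a,\alpha}=\xi_{b,\alpha'}$.*

**Proof.** Let $(\alpha_1,\dots,\alpha_q,\alpha_1',\dots,\alpha_q')$ lie in the kernel. Every event determined by the ordering has zero derivative in this direction.

Among the first $q$ variables, fix two indices $i,i'$ and $j$ others. Subtract the probability that variable $i'$ exceeds those $j$ variables from the corresponding probability for $i$. The derivative of the difference is $\int H_a^j\dot f_{a,\alpha_i-\alpha_{i'}}du$. It vanishes for $j\le q-2$, so (M) gives $\alpha_i=\alpha_{i'}=\alpha$. In the same way all $\alpha_i'$ equal some $\alpha'$.

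The probability that one $b$-variable exceeds $j$ given $a$-variables is $\int H_a^j\,dH_b$. After integration by parts, its derivative is
$$
j\int_0^1H_a^{j-1}(\xi_{a,\alpha}-\xi_{b,\alpha'})f_af_b\,du.
$$
The integral exists and there is no boundary term, because $\nabla_zH_z$ is bounded and vanishes at $0$ and $1$. The derivative is zero for $1\le j\le q$, and (M) completes the proof. ∎

We now prove the proposition, with $q$ fixed as in Lemma 3. The map $u\mapsto u^{c_1}$, $c_1>0$, preserves orderings. Applied to a variable with law $H_z$, it acts on states by
$$
(\mathsf C,v,\theta)\mapsto(\mathsf C,v,\theta/c_1),\qquad(\mathsf G,v,\theta)\mapsto(\mathsf G,vc_1^{-\theta},\theta).\tag{S.3}
$$

*A nearly efficient ordering statistic.* Let $e$ be the unit vector of the $\theta$ coordinate at $z$. The function $e^\top J_z^{-1}\nabla_z\log f_z$ has variance $1/I(z)$, and its integral against $\nabla_zf_z$ is $e$. Polynomials in $H_a$ are dense in $L^2(H_z)$, and integration against $\nabla_zf_z$ maps them onto the coordinate space. Approximating and then making a small correction, we find a polynomial $g(y)=\sum_jg_jy^j$ with
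$$
\int g(H_a)\nabla_zf_z\,du=e,\qquad\big|I(z)\operatorname{Var}_zg(H_a(U))-1\big|<\eta/3.
$$

Take $m=Mq\ge\deg g$, and denote the variables in the block by $U_0,\dots,U_{2m}$. Let $R$ be the number of $U_1,\dots,U_m$ below $U_0$, and set
$$
W_0=\sum_jg_j\binom Rj\Big/\binom mj.
$$
Its mean is symmetric in $z_1,\dots,z_m$, and equals $\int g(H_{a'})dH_{z_0}$ when all of these are $a'$. At $\mathbf z^*$, the gradient of $EW_0$ is therefore $e$ in $z_0$, $\mathbf g/m$ in each of $z_1,\dots,z_m$, and zero in the other states. Here $\mathbf g=\nabla_a\int g(H_a)dH_z$ does not depend on $m$.

The linear form $q^{-1}\mathbf g^\top\sum_{j\le q}\alpha_j$ vanishes on the kernel in Lemma 3. In case (i) that kernel is zero, by Lemma 2. In case (ii), a kernel direction moves only the $\log v$ coordinate of $a$. The integral $\int g(H_a)dH_z$ is invariant under (S.3), which moves only the frailties of $a$ and $z$. Its derivative in the frailty of $z$ is zero, so its derivative in the frailty of $a$ is zero too.

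A linear form that vanishes on the kernel of a matrix is a combination of its rows. Hence this form is the derivative of $Ew(\pi)$ for some function $w$ of the ordering $\pi$ of $2q$ variables. Divide the reference variables into $M$ such groups, with orderings $\pi_1,\dots,\pi_M$, and put
$$
W=W_0-\frac1M\sum_{l=1}^Mw(\pi_l).
$$
At $\mathbf z^*$, the derivative of $EW$ is $1$ in $\theta_0$ and $0$ in every other coordinate. As $M\to\infty$, $W_0\to g(H_a(U_0))$ in $L^2$ by bounded convergence, and the correction has variance $O(1/M)$. Thus $|I(z)\operatorname{Var}W-1|<\eta/2$ for large $M$. Write $W=\mathbf w^\top Y$.

*An exact inverse.* In case (i), let $\Sigma$ be a neighborhood of $\mathbf z^*$. In case (ii), let $\Sigma$ be the slice of a neighborhood on which the last state has the same $\theta$ as $b$. For large $M$, the restriction of $p$ to $\Sigma$ has an injective derivative at $\mathbf z^*$. Indeed, Lemmas 2 and 3, with $m$ in place of $q$, force the reference part of a kernel direction to vanish. The remaining part $\alpha_0$ satisfies $\int H_a^j\dot f_{z,\alpha_0}du=0$ for $j\le m$, and vanishes by (M).

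Let $\mathbf A$ be a left inverse of this derivative. It remains a left inverse when its $\theta_0$ row is replaced by $\mathbf w^\top$, and we make this replacement. Then $\mathbf A\circ p$ is a local diffeomorphism on $\Sigma$. Let $\Psi(y)$ be the $\theta_0$ coordinate of $(\mathbf A\circ p)^{-1}(\mathbf Ay)$, multiplied by a smooth cutoff equal to one near $p(\mathbf z^*)$.

We have $\Psi\circ p=\theta_0$ on $\Sigma$ near $\mathbf z^*$, and $\nabla\Psi(p(\mathbf z^*))=\mathbf w$. In case (ii), (S.3) with $c_1$ near one moves any nearby $\mathbf z$ into $\Sigma$ without changing $p$ or $\theta_0$. So the identity holds on a full neighborhood. The variance bound extends to a neighborhood by continuity. ∎

### S3. Upper bounds in Theorem 1

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be i.i.d. in a fixed unit cube, with mean $p$, and let $\Psi$ be $C^\infty$ with compact support. The statistic (2.5) equals*
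$$
\Psi(p)+\nabla\Psi(p)^\top(\bar Y-p)+\Delta,\qquad|E\Delta|\le Cn^{-r},\quad E\Delta^2\le Cn^{-2}.
$$
*Replacing the $Y_s$ by other points $Y_s'$ changes it by at most $Cn^{-1}\sum_s|Y_s-Y_s'|$.*

**Proof.** The moments of $\bar Y-p$ of positive order are polynomials in $1/n$ with bounded coefficients and no constant term. Also $E|\bar Y-p|^{2r}\le Cn^{-r}$. Taylor's formula gives $E\Psi(\bar Y)=\Psi(p)+\sum_{j=1}^{r-1}b_jn^{-j}+O(n^{-r})$, with $b_j$ independent of $n$. Apply this to the sample sizes $n/l$, and use
$$
\sum_{l=1}^r(-1)^{l-1}\binom rl\,l^j=1\{j=0\},\qquad0\le j<r.
$$
This bounds $E\Delta$. All splits have the same linear term, and their remainders are $O(1/n)$ in $L^2$. The last claim holds because $\Psi$ is Lipschitz. ∎

*Reference dates in the fast cases.* Let $\mathcal R$ be the following compact set of pairs in $\mathcal Z$, all with $v=1$.

- If $\mathsf F\in S$ and $|S|\ge2$, then $a$ is Frank and $b$ belongs to a fixed other active family.
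- If $S=\{\mathsf C,\mathsf G\}$ and $k=\mathsf G$, then $a$ is Gumbel and $b$ is Clayton.
- For $\mathcal P_{\mathsf F}^\kappa$, both are Frank, with parameters at least $\kappa/2$ apart.

Apply Proposition 1 at each point of $\operatorname{supp}\omega\times\mathcal R$. Finitely many of the resulting neighborhoods, with their radii halved, cover this set. Let $\delta$ be a quarter of the smallest of their radii $\delta_0$, reduced below $\kappa/4$ in the third case. Let $\bar m$ be the largest of their values of $m$.

Choose $(\tilde a,\tilde b)\in\mathcal R$ to maximize the smaller of the counts
$$
\#\{i:d(\tilde z_i,\tilde a)\le\delta\},\qquad\#\{i:d(\tilde z_i,\tilde b)\le\delta\}.
$$
The two sets of dates are disjoint. With probability tending to one, both counts exceed $cT$. To see this, take a pair in $\mathcal R$ whose parameters are values of the true paths, namely the maximum and the minimum in the third case. The paths in A2 are equicontinuous. By A1, (S.1) and independence, at least $cT$ true states lie within $\delta/2$ of each member of this pair, with probability tending to one. Lemma 1 transfers this to the estimated states.

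The window contains at most $2Th+1$ dates. If $h\le h_0$ for a small constant $h_0$, each target date can therefore receive $\bar m$ reference dates of each kind, with no date used twice. For target $i$, use the $m$ and $\Psi$ of a halved neighborhood containing $(\tilde z_i,\tilde a,\tilde b)$. By Lemma 1, with probability tending to one, the true states of every block lie in the corresponding full neighborhood.

Condition on all states and on the screening series. The blocks and the event just described are then fixed. On this event the $\hat\theta_i$ are independent, since the blocks are disjoint. By Lemma 4 and $N^{-r}\le(NT)^{-1}$, their conditional moments satisfy
$$
|E\hat\theta_i-\theta_k(t_i)|\le C(NT)^{-1},\qquad\operatorname{Var}\hat\theta_i\le C/N.\tag{S.4}
$$

*Smoothing.* Use degree $\ell$ in Step 3. With $\mathbf x_i=(1,x_i,\dots,x_i^\ell)^\top$, we have $\hat\theta_k(\tau)=\sum_iw_i\hat\theta_i$, where
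$$
w_i=\frac{K(x_i)\omega(\tilde z_i)}{Th}(1,0,\dots,0)\Gamma^{-1}\mathbf x_i,\qquad\Gamma=\frac1{Th}\sum_iK(x_i)\omega(\tilde z_i)\mathbf x_i\mathbf x_i^\top.
$$
Lemma 1 gives $\max_i|\omega(\tilde z_i)-\omega(z_i)|=o_p(1)$. The $\omega(z_i)$ are independent and bounded, with means $\lambda_k(t_i)\bar\omega(\theta_k(t_i))\ge c$. By Chebyshev's inequality, the smallest eigenvalue of $\Gamma$ exceeds a positive constant with probability at least $1-C/(Th)-o(1)$.

On that event $|w_i|\le C/(Th)$, and the weights reproduce polynomials of degree $\ell$. With (S.4), the conditional mean squared error is at most $C\{h^{2\beta}+(NTh)^{-1}\}$. Take
$$
h=B\max\{(NT)^{-1/(2\beta+1)},T^{-1}\},\qquad B\ge1.
$$
The probability of an error above $A\rho_T$ is then at most $C/B+CB^{2\beta}/A^2+o(1)$. Letting $A\to\infty$ and then $B\to\infty$ proves the bound. For $\beta=\infty$ there is no smoothing bias, and we take $h=h_0$.

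*Known margins and the slow cases.* By the Weierstrass theorem, the map $z'\mapsto(\int u^jdH_{z'})_{j\le m}$ has an injective derivative at any given $z$ when $m$ is large. A smooth $\Psi$ therefore recovers $\theta$ from these moments near $z$. Cover $\operatorname{supp}\omega$ by finitely many halved neighborhoods, and use $Y_{si}=(U_{si}^j)_{j\le m}$ in (2.5), with no reference dates. Then (S.4) holds again, which gives the rate $\rho_T$ with known margins.

Now replace $U_{si}$ by $\hat u_{si}$. By Lemma 4 and (S.2), all $\hat\theta_i$ change by $O_p(T^{-1/2})$, uniformly in $i$. Since $\sum_i|w_i|\le C$, this rank estimator attains $\rho_T+T^{-1/2}$. ∎

### S4. Lower bounds in Theorem 1

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). It suffices to find two models whose target values differ by a multiple of the claimed rate, and whose squared Hellinger distance is at most a small constant. That squared distance is subadditive over independent dates and does not increase under a common randomization. Along a smooth parametric path, it is at most the squared parameter change times the largest Fisher information.

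*Information in the frailty.* The family $Q_{k,\theta}$ has bounded information on $\Theta_k$. This is immediate for the gamma and logarithmic laws. For the stable law, Kanter's (1975) representation is
$$
\log V=\zeta_\theta(\Omega)-(\theta-1)\log\mathcal E,
$$
where $\Omega$ is uniform on $(0,\pi)$ and independent of $\mathcal E$, and
$$
\zeta_\theta(y)=\log\sin(y/\theta)+(\theta-1)\log\sin(y-y/\theta)-\theta\log\sin y.
$$
Given $\Omega$, this is a location-scale family with finite information. Since $|\partial_\theta\zeta_\theta(y)|\le C(1+|\log\sin y|)$ is square integrable, the information for $\theta$ is bounded. So is the information for a shift of $\log V$.

Take constant weights $1/|S|$ and base paths in the interior of the $\Theta_k$. The base paths are constant for $\mathcal P_S$ and linear with slope $\kappa$ for $\mathcal P_k^\kappa$. All perturbations below stay in the class for small $c$ and large $T$.

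*The bound $\rho_T$.* Let the margins be uniform. The information for $\theta_k(t_i)$ in $(k_i,V_i,U_{1i},\dots,U_{Ni})$ is at most $C+N\int\psi_k^2\le CN$. Add $ch^\beta\varphi((t-\tau)/h)$ to $\theta_k$, where $\varphi$ is smooth, supported in $[-1,1]$, and has $\varphi(0)=1$.

With $h=1/(2T)$ and $\tau$ midway between two dates, the law of the data is unchanged. This gives the bound $T^{-\beta}$. If $h=(NT)^{-1/(2\beta+1)}\ge1/T$, the squared Hellinger distance is at most $Cc^2NTh^{2\beta+1}=Cc^2$. This gives the other term of $\rho_T$ whenever it is the larger one. For $\beta=\infty$, add the constant $c(NT)^{-1/2}$ instead.

*The bound $T^{-1/2}$.* Multiply the path $\theta_k$ by $c_1\in[1,1+cT^{-1/2}]$, and change the margins with $c_1$ as follows. The formulas come from (2.2), with $\theta_k$ denoting the base path.

- For $k=\mathsf C$ and $S\subset\{\mathsf C,\mathsf G\}$, take $X_{si}=c_1\log U_{si}$. On a Clayton date, $X_{si}=-\log(1+\mathcal E_{si}/V_i)/\theta_{\mathsf C}(t_i)$. On a Gumbel date, $X_{si}=-(\mathcal E_{si}/V_i')^{1/\theta_{\mathsf G}(t_i)}$, where $V_i'=c_1^{-\theta_{\mathsf G}(t_i)}V_i$.
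- For $S=\{\mathsf G\}$, take $X_{si}=-(-\log U_{si})^{c_1}=-(\mathcal E_{si}/V_i)^{1/\theta_{\mathsf G}(t_i)}$.
- For $S=\{\mathsf F\}$ with a constant path, take $X_{si}=-\phi_{\mathsf F}(U_{si};c_1\theta_{\mathsf F})=-\mathcal E_{si}/V_i$.

Each transformation is increasing and the same at all dates, so the margins are admissible. In each case the data arise from the labels and the frailties $V_i$ or $V_i'$ through a randomization that does not involve $c_1$. These variables carry information at most $CT$ about $c_1$, for every $N$. The squared Hellinger distance between the endpoints is thus at most $Cc^2$. This covers every slow entry. ∎

### S5. Proof of Theorem 2

(a) Apply Lemma 1 with $\mathcal K=\{z\in\mathcal Z:|\log v|\le1\}$. It gives $\hat S\subset S$ with probability tending to one. By A1 and (S.1), each active family occurs at some date with $|\log V_i|<1/2$, with probability tending to one. Lemma 1 then gives $S\subset\hat S$.

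(b) First fix $\eta$. Abbreviate $\lambda=\lambda_k(\tau)$, and evaluate $\bar\omega$, $I_k$ and frailty expectations at $\theta_k(\tau)$. The argument in Section S3 with degree one gives $\Gamma=\lambda\bar\omega\operatorname{diag}(1,\mu_2)+o_p(1)$ and $\sum_iw_ix_i^2=\mu_2+o_p(1)$. The functions $\theta_k''$ are uniformly bounded and equicontinuous, so
$$
\sum_iw_i\theta_k(t_i)=\theta_k(\tau)+\tfrac12h^2\mu_2\theta_k''(\tau)+o_p(h^2).
$$
The remainders in Lemma 4 contribute a conditional mean $O((NT)^{-1})$ and a conditional variance $O((N^2Th)^{-1})$. These terms and $o_p(h^2)$ are negligible on the scale $(NTh)^{-1/2}$.

The linear terms form a sum of conditionally independent centered variables, each bounded by $C/(NTh)$. By Proposition 1, the conditional variance of this sum lies between $1-\eta$ and $1+\eta$ times
$$
\frac1n\sum_i\frac{w_i^2}{I(z_i)}=\frac1{nTh}\Big\{\frac{\nu_0E(\chi^2I)}{\lambda\bar\omega^2}+o_p(1)\Big\}.
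$$
By (2.4) and $1-\chi^2\le2(1-\chi)$, both $\bar\omega$ and $E(\chi^2I)$ lie in $[(1-2\eta)I_k,I_k]$. Also $n/N\to1-\eta$.

The conditional Berry–Esseen inequality now shows that the standardized estimator is within $C_0\eta+o(1)$ of $\mathcal N(0,1)$ in Kolmogorov distance. Here $C_0$ is an absolute constant, and the $o(1)$ term is uniform over the class. A diagonal argument gives a sequence $\eta_T\to0$ for which the distance tends to zero uniformly.

(c) Adjoining a latent variable cannot decrease the information. For Frank, the information in $(V,U_1,\dots,U_N)$ is $O(1)+NI_{\mathsf F}(\theta)$.

For Clayton and Gumbel, fix $\theta^*$ and $g\in C_c^\infty(\mathbb R)$. For $\theta$ near $\theta^*$, define a latent variable $y$ by $\log V=y+(\theta-\theta^*)g(y)$. The density of $\log V$ is smooth and positive, so at $\theta^*$ the score of $y$ differs from that of $\log V$ by a bounded function. By Section S1, the information in $(y,U_1,\dots,U_N)$ at $\theta^*$ is
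$$
O(1)+N\,E\{\psi_k(U)+g(\log V)\}^2.
$$
Divide by $N$, let $N\to\infty$, and take the infimum over $g$. The result is $E\operatorname{Var}\{\psi_k(U)\mid V\}=I_k(\theta^*)$. ∎

### S6. Proof of Theorem 3

For the three classes, take as reference pairs respectively a Gumbel and a Clayton state, two Clayton states with parameters at least $\kappa/2$ apart, and two equal Gumbel states. Use blocks with two target states of family $k$. Define $\Sigma$ by fixing the $\theta$ of the last reference state in the first two cases, and that entire state in the third. By Lemmas 2 and 3 and (M), $p$ has an injective derivative on $\Sigma$ for large $m$, as in Section S2.

Every nearby configuration is moved into $\Sigma$ by a map $u\mapsto\exp\{-c_1(-\log u)^{c_2}\}$ close to the identity. In the first two cases $c_2=1$, and the action is (S.3). In the third, the action is $(v,\theta)\mapsto(vc_1^{-\theta/c_2},\theta/c_2)$. These maps preserve $p$ and the ratio of the two target parameters. A smooth $\Psi$ therefore recovers the logarithm of that ratio.

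Take a finite cover as in Section S3, and give each target date $i$ near $\tau$ its own reference dates outside both windows. In the third case, the available reference dates are divided between the two roles. For each target date $j$ near $\tau'$, let $\hat D_{ij}$ be the statistic (2.5) for the block formed by $i$, $j$ and the references of $i$.

Let $w_i$ and $w_j'$ be the smoothing weights at $\tau$ and $\tau'$, and put $\hat D=\sum_{i,j}w_iw_j'\hat D_{ij}$. Both sets of weights sum to one, and $\log\theta_k$ is uniformly $\beta$-Hölder. On the events used in Section S3, the conditional bias of $\hat D$ for $\log\{\theta_k(\tau)/\theta_k(\tau')\}$ is thus $O(h^\beta+(NT)^{-1})$.

Two summands are conditionally independent unless they share an index. There are $O((Th)^3)$ pairs that do, each with covariance $O(N^{-1}(Th)^{-4})$. The conditional variance is therefore $O((NTh)^{-1})$. With the bandwidth of Section S3, $\exp\hat D$ attains the rate $\rho_T$. ∎
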